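# Spurious local solutions in exact bilinear reductions of weak linear bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Zhang, Zhang and Lu reduced the weak linear bilevel programming (WLBP) problem, with a polytope of leader decisions and nonempty bounded follower sets, to disjoint bilinear programming. Their equivalence concerns global solutions. We ask whether a better reduction can also avoid spurious local solutions. We consider exact reductions, which reproduce the leader's value at every leader decision. We construct WLBP problems with two leader variables, $O(N)$ follower variables and constraints, and only one local solution. For these problems, every exact bilinear or quadratic program over a polyhedron, of any size, has at least $2^N-1$ spurious local solutions. The bound extends to all continuously differentiable objectives, provided optimal auxiliary variables can be chosen in a bounded set. It fails with one leader variable. It also fails for curved feasible sets: using penalty constants, we give every WLBP problem of the above class an exact disjoint bilinear reduction of polynomial size, with convex quadratic constraints and no spurious local solution.

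**Keywords:** Bilevel programming; Bilinear programming; Local solutions; Lower bounds

**MSC:** 90C26; 90C30

## 1. Introduction

In a bilevel programming problem, a leader makes a decision and a follower answers by solving an optimization problem of its own. If the leader plans for the worst of the follower's optimal answers, the problem is called weak, or pessimistic. With linear data one obtains the weak linear bilevel programming (WLBP) problem.

The usual approach is to pass to a single-level problem. Aboussoror and Mansouri [1] and Zheng et al. [14] obtained disjoint bilinear programs containing a penalty parameter. Zheng, Zhang, Zhang and Lu [15] removed the parameter: their reducibility method solves two disjoint bilinear programs and one linear program. Zeng [13] treated more general pessimistic problems by a tight relaxation. Recently, Stein and Zemkoho [11] gave a smooth reformulation that can satisfy the linear independence constraint qualification (LICQ). For linear data it is a linearly constrained quadratic program.

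Bilinear programs are often attacked by local search, as in Konno's method [7]. One would therefore like every local solution of the reduction to give a local solution of the bilevel problem. Dempe and Dutta [5] showed that the Karush–Kuhn–Tucker (KKT) reformulation lacks this property, and Aussel and Svensson [2] studied the pessimistic case. Benko and Mehlitz [3] traced such failures to a lack of inner semicontinuity of the auxiliary variables. The value function reformulation [9] needs no multipliers, but it is implicit and nonsmooth. Levin, Kileel and Boumal [8] characterized the smooth parametrizations of a set that preserve local minima for all cost functions, and gave obstructions to preserving stationary points for all cost functions.

These results leave open whether a different bilinear program, perhaps much larger and tailored to the instance, could be free of spurious local solutions. We settle this question under the assumptions of [15]. A reduction is called exact if minimizing over its auxiliary variables gives the leader's value at each leader decision. Our results are the following.

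(i) There are WLBP problems with two leader variables, $N+1$ follower variables and one local solution for which every exact quadratic reduction over a polyhedron has at least $2^N-1$ spurious local solutions. This includes all disjoint bilinear reductions. The same holds for any continuously differentiable objective if optimal auxiliary variables can be chosen in a bounded set (Theorem 3.1).

(ii) Under the same boundedness condition, smooth exact reductions of these problems have spurious stationary points over any closed convex set. Twice continuously differentiable ones satisfying LICQ have spurious KKT points at which the weak second-order necessary condition holds (Theorem 3.2).

(iii) With one leader variable, some exact bilinear reduction over polyhedra, possibly a large one, has no spurious local solution (Proposition 3.1).

(iv) With any number of leader variables, there is an exact disjoint bilinear reduction of polynomial size that has convex quadratic constraints and no spurious local solution (Theorem 4.1). Unlike the reduction in [15], it uses penalty constants.

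Thus the obstacle to a local version of the reducibility method is the polyhedral feasible set. We know of no earlier lower bound on spurious local solutions that covers all reductions in such a class.

Several ingredients are borrowed. The example is a two-variable relative of Nesterov's nonsmooth Chebyshev–Rosenbrock function, whose exponentially many Clarke stationary points were described in [6]. Followers that iterate a folding map appear in [12]. The linearization in Lemma 3.2 is a standard tool of sensitivity analysis [4], and the squared slack variables in Section 4 are a classical device.

Section 2 gives the definitions. Section 3 proves the lower bounds, and Section 4 constructs the new reduction. Section 5 works through a small principal-agent example, and Section 6 concludes.

## 2. Formulation and basic definitions

### 2.1 The WLBP problem and its bilinear reduction

Let $x,c\in\mathbb R^n$, $y,d_1,d_2\in\mathbb R^m$, $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b\in\mathbb R^p$. The follower's feasible set and optimal value are

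$$Y(x):=\{y\ge0: Ax+By\le b\},\qquad V(x):=\min_{y\in Y(x)}d_2^Ty,$$

and $\Psi(x)$ denotes the set of minimizers. The WLBP problem is

$$\min_{x\in X}\ \varphi(x):=c^Tx+\psi(x),\qquad \psi(x):=\max_{y\in\Psi(x)}d_1^Ty. \tag{1}$$

A maximizer in the definition of $\psi(x)$ is a *worst response*. A *local solution* of (1) is a local minimizer of $\varphi$ on $X$. Throughout, we make the assumptions of [1,15]:

(A1) The sets $Y(x)$, $x\in X$, are nonempty and lie in a common compact set.

(A2) $X$ is a nonempty polytope.

Put $W:=\{(x,w):x\in X,\ w\in Y(x)\}$ and $Z:=\{(u,v)\ge0: ud_2+B^Tv\ge d_1\}$. Problem (10) of [15] is the disjoint bilinear program

$$\min\ c^Tx+(b-Ax)^Tv+u\,d_2^Tw\quad\text{s.t.}\quad (x,w)\in W,\ (u,v)\in Z. \tag{2}$$

For $(x,w)\in W$, linear programming duality gives, as in [15, Lemma 4.5],

$$\min_{(u,v)\in Z}\big[(b-Ax)^Tv+u\,d_2^Tw\big]=\max\{d_1^Ty: y\in Y(x),\ d_2^Ty\le d_2^Tw\}. \tag{3}$$

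The right side is at least $\psi(x)$, with equality if $w\in\Psi(x)$. Hence the value of (2) with $x$ fixed is $\varphi(x)$.

We also need the following form of the exact penalty result of [1].

**Lemma 2.1.** Let $\bar u$ be larger than the $u$-coordinate of every vertex of $Z$, and let $d:=d_1-\bar ud_2$. For each $x\in X$, the maximizers of $d^Ty$ over $Y(x)$ are exactly the worst responses. Moreover, $\varphi$ is continuous and piecewise affine on $X$.

*Proof.* Take $w\in\Psi(x)$ and a vertex $(u,v)$ that is optimal in (3). For $y\in Y(x)$,

$$d_1^Ty\le u\,d_2^Ty+(b-Ax)^Tv=\psi(x)+u\big(d_2^Ty-V(x)\big).$$

Therefore

$$d^Ty+\bar uV(x)\le\psi(x)-(\bar u-u)\big(d_2^Ty-V(x)\big)\le\psi(x).$$

The left side equals $\psi(x)$ exactly when $y$ is a worst response. This proves the first claim and shows that $\psi(x)=\bar uV(x)+\max_{y\in Y(x)}d^Ty$. Both terms are continuous and piecewise affine. ∎

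### 2.2 Exact reductions

Consider a single-level problem

$$\min\ F(z)\quad\text{s.t.}\quad z=(x,\xi)\in C, \tag{4}$$

where $C\subset X\times\mathbb R^l$ is closed and $F$ is continuous.

**Definition 2.1.** (a) Problem (4) is an *exact reduction* of (1) if $\varphi(x)=\min\{F(x,\xi):(x,\xi)\in C\}$ for every $x\in X$. A point $(x,\xi)$ attaining this minimum is a *lift* of $x$.

(b) It has *bounded lifts* if some bounded set contains a lift of every $x\in X$.

(c) A local solution $(x,\xi)$ of (4) is *spurious* if $x$ is not a local solution of (1).

Exactness says that the reduction keeps the correct optimal value when the leader's decision is restricted further, as in branching. By (3), problem (2) is exact. In an exact reduction $F(x,\xi)\ge\varphi(x)$ on $C$, so every lift of a local solution of (1) is a local solution of (4). Only the converse is in question.

Bounded lifts are automatic if $C$ is bounded. They are also automatic for bilinear programs over polyhedra.

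**Lemma 2.2.** An exact reduction with $C$ a polyhedron and $F$ quadratic has bounded lifts.

*Proof.* Describe $C$ by linear inequalities. For a subset $I$ of them, let $C_I$ consist of the points of $C$ at which the inequalities in $I$ are tight and $\nabla_\xi F$ lies in the span of their $\xi$-gradients. Each $C_I$ is a polyhedron, and each lift belongs to some $C_I$. If $(x,\xi),(x,\xi')\in C_I$, then

$$F(x,\xi')-F(x,\xi)=\tfrac12\big(\nabla_\xi F(x,\xi)+\nabla_\xi F(x,\xi')\big)^T(\xi'-\xi)=0.$$

The projection of $C_I$ into $X$ is a polytope, so it is also the projection of a polytope contained in $C_I$. The union of these finitely many polytopes contains a lift of every $x$. ∎

## 3. Lower bounds for exact reductions

In this section, we give a condition on $\varphi$ alone that forces a local solution in every smooth exact reduction over a polyhedron with bounded lifts. We then construct a problem in which the condition holds at exponentially many points. We write $\|\cdot\|$ for the 1-norm. Differentiability of $F$ is understood on a neighborhood of $C$.

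### 3.1 Blocking directions

Let $\bar x$ be an interior point of $X$. By Lemma 2.1, there is a continuous, positively homogeneous function $\varphi'$ with $\varphi(\bar x+h)=\varphi(\bar x)+\varphi'(h)$ for small $h$.

**Definition 3.1.** A vector $e$ is a *blocking direction* at $\bar x$ if, for every $h\ne0$ with $\varphi'(h)\le0$, there is $\lambda>0$ such that $\varphi'(e+\lambda h)>\varphi'(e)$.

Given an exact reduction with bounded lifts, we can choose $\varepsilon_k\downarrow0$ and points $z^k$ such that

$$z^k\text{ is a lift of }\bar x+\varepsilon_ke,\qquad z^k\to\bar z. \tag{5}$$

By continuity, $\bar z$ is a lift of $\bar x$. We will show that it is a local solution when $C$ is a polyhedron and $F$ is smooth.

**Lemma 3.1.** Let $T\subset\mathbb R^n\times\mathbb R^l$ be a polyhedral cone. There is a constant $\kappa$ such that every $(h,\zeta)\in T$ is a sum $(h,\zeta')+(0,\zeta'')$ of two elements of $T$ with $\|\zeta'\|\le\kappa\|h\|$.

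*Proof.* The part of $T$ in which $h$ lies in a given closed orthant is generated by finitely many vectors $(h_j,\zeta_j)$. Write $(h,\zeta)=\sum_j\lambda_j(h_j,\zeta_j)$ with $\lambda_j\ge0$, and let $(h,\zeta')$ be the sum of the terms with $h_j\neq0$. Within one orthant, $\|h\|=\sum_j\lambda_j\|h_j\|$. So any $\kappa\ge0$ that bounds the ratios $\|\zeta_j\|/\|h_j\|$ with $h_j\ne0$, for all orthants, will do. ∎

**Lemma 3.2.** Let (4) be an exact reduction with $C$ a polyhedron and $F$ continuously differentiable. Let $e$ be a blocking direction at $\bar x$, and let (5) hold. Then there is $\alpha>0$ such that

$$F(x,\xi)\ge F(\bar z)+\alpha\|x-\bar x\|$$

for all $(x,\xi)\in C$ near $\bar z$.

*Proof.* Let $T$ be the tangent cone of $C$ at $\bar z$. Then $C\subset\bar z+T$, and the two sets agree near $\bar z$. Define

$$f(h):=\inf\{\nabla F(\bar z)^T(h,\zeta):(h,\zeta)\in T\}.$$

Since $C$ projects onto $X$ and $\bar x$ is interior, $T$ projects onto $\mathbb R^n$. For $(h,\zeta)\in T$ and small $s>0$, exactness gives

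$$F(\bar z+s(h,\zeta))\ge\varphi(\bar x+sh)=F(\bar z)+s\varphi'(h).$$

Hence $f\ge\varphi'$. Thus $f$ is finite and sublinear, and therefore continuous.

We claim that for every $\eta>0$, all $z=(\bar x+h,\xi)\in C$ sufficiently close to $\bar z$ satisfy

$$F(z)\ge\varphi(\bar x)+f(h)-\eta\|h\|. \tag{6}$$

Decompose $z-\bar z=(h,\zeta')+(0,\zeta'')$ by Lemma 3.1, and put $z'':=\bar z+(0,\zeta'')$. Then $\|z-z''\|\le(1+\kappa)\|h\|$, so $z''$ is close to $\bar z$ and belongs to $C$. Its $x$-part is $\bar x$, which gives $F(z'')\ge\varphi(\bar x)$. By the mean value theorem and the continuity of $\nabla F$,

$$F(z)-F(z'')\ge\nabla F(\bar z)^T(h,\zeta')-\eta\|h\|\ge f(h)-\eta\|h\|.$$

This proves (6).

Apply (6) to $z^k$, for which $F(z^k)=\varphi(\bar x)+\varepsilon_k\varphi'(e)$ when $k$ is large. Since $\eta$ is arbitrary, we obtain $f(e)\le\varphi'(e)$.

Suppose that $f(h)\le0$ for some $h\ne0$. Then $\varphi'(h)\le0$, and for every $\lambda>0$,

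$$\varphi'(e+\lambda h)\le f(e+\lambda h)\le f(e)+\lambda f(h)\le\varphi'(e).$$

This contradicts Definition 3.1. Hence $f(h)\ge2\alpha\|h\|$ for some $\alpha>0$ and all $h$. Now use (6) with $\eta=\alpha$. ∎

### 3.2 A problem with two leader variables

For $N\ge1$, let $X:=[0,1]\times[-1,2]$. The leader's objective is $x_1+y_{N+1}$. With $y_0$ standing for $x_1$, the follower solves

$$\begin{aligned}\min_{y\ge0}\quad&\sum_{i=1}^{N+1}5^{-i}y_i\\ \text{s.t.}\quad&|2y_{i-1}-1|\le y_i\le1,\quad i=1,\dots,N,\\ &|x_2-y_N|\le y_{N+1}\le2.\end{aligned} \tag{7}$$

Each absolute value abbreviates two linear inequalities. Call this WLBP problem $P_N$.

Let $\tau_N$ be the $N$-fold iterate of $s\mapsto|2s-1|$. It takes the values $1,0,1,\dots$ at the points $j/2^N$, $j=0,\dots,2^N$, and is affine between consecutive ones. Put

$$\bar x^j:=\big(j/2^N,\ \tau_N(j/2^N)\big),\qquad j=1,\dots,2^N-1.$$

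**Lemma 3.3.** Problem $P_N$ satisfies (A1) and (A2), its follower has a unique optimal response, and

$$\varphi(x)=x_1+|x_2-\tau_N(x_1)|.$$

At every point of $X$ other than $(0,1)$, the function $\varphi$ has a negative derivative in some feasible direction. Each $\bar x^j$ is interior to $X$ and has a blocking direction.

*Proof.* Let $y_i^*:=\tau_i(x_1)$ for $1\le i\le N$, and $y^*_{N+1}:=|x_2-\tau_N(x_1)|$. This point is feasible, so (A1) holds. Assumption (A2) is clear.

For any feasible $y$, put $\Delta_i:=y_i-y_i^*$ and $\Delta_0:=0$. The constraints give $\Delta_i\ge-2|\Delta_{i-1}|$, and so $\Delta_i\ge|\Delta_i|-4|\Delta_{i-1}|$. It follows that

$$\sum_i5^{-i}\Delta_i\ge\frac15\sum_i5^{-i}|\Delta_i|.$$

Thus $y^*$ is the unique optimal response, which gives the formula for $\varphi$.

If $x_2\ne\tau_N(x_1)$, moving $x_2$ toward $\tau_N(x_1)$ decreases $\varphi$ at a positive rate. If $x_2=\tau_N(x_1)$ and $x_1>0$, so does moving to the left along the graph of $\tau_N$. Only $(0,1)$ remains.

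The points $\bar x^j$ lie in $(0,1)\times\{0,1\}$, so they are interior. At $\bar x^j$, with $\sigma:=(-1)^{j+1}2^N$, we have

$$\varphi'(h)=h_1+\big|h_2-\sigma|h_1|\big|. \tag{8}$$

Take $e:=(1,\sigma)$, so that $\varphi'(e)=1$. If $h\ne0$ and $\varphi'(h)\le0$, then $h_1<0$. After positive scaling, $h=(-1,h_2)$ with $|h_2-\sigma|\le1$. Then

$$\varphi'(e+h)=|\sigma+h_2|\ge2|\sigma|-1\ge3>\varphi'(e).$$

Hence $e$ is a blocking direction. ∎

Lemmas 2.2, 3.2 and 3.3 give the main lower bound.

**Theorem 3.1.** Problem $P_N$ has exactly one local solution. Let (4) be an exact reduction of $P_N$ over a polyhedron $C$ of any dimension. Suppose that $F$ is quadratic or, more generally, that $F$ is continuously differentiable and the reduction has bounded lifts. Then (4) has at least $2^N-1$ spurious local solutions. They are lifts of the points $\bar x^j$ and have the distinct values $j/2^N$.

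**Remark 3.1.** The exponential order is correct. The computation in Lemma 2.2, applied to all variables, shows that a quadratic program has at most one locally optimal value for each active set. For $P_N$, problem (2) has $O(N)$ inequalities and hence $2^{O(N)}$ locally optimal values. Also, since the follower's response is unique, Theorem 3.1 applies equally to the optimistic problem.

For nonlinear constraints, the same points remain stationary.

**Theorem 3.2.** Let (4) be an exact reduction of $P_N$ with bounded lifts. Each $\bar x^j$ has a lift $\bar z$ with the following properties.

(a) If $C$ is convex and $F$ is continuously differentiable, then $\nabla F(\bar z)^T(z-\bar z)\ge0$ for all $z\in C$.

(b) Suppose that $C$ is given by finitely many equations and inequalities satisfying LICQ at every feasible point, and that these constraints and $F$ are twice continuously differentiable. Then $\bar z$ is a KKT point, and the Hessian of the Lagrangian is positive semidefinite on the common null space of the active constraint gradients.

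*Proof.* Write $\bar x=\bar x^j$, take $e=(1,\sigma)$, and choose $z^k,\bar z$ as in (5). Let $\Gamma$ be the epigraph of the function (8), which is a closed cone. Put

$$\Phi(z):=\big(x-\bar x,\ F(z)-\varphi(\bar x)\big),\qquad \bar e:=(1,\sigma,1).$$

Then $\Phi(\bar z)=0$, $\Phi(z)\in\Gamma$ for feasible $z$ near $\bar z$, and $\Phi(z^k)=\varepsilon_k\bar e$ for large $k$. Since $e$ is blocking,

$$\text{if }\pi\in\Gamma\text{ and }\pi_3<0,\text{ then }\bar e+\lambda\pi\notin\Gamma\text{ for some }\lambda>0. \tag{9}$$

(a) For $z\in C$, the vector $\pi:=D\Phi(\bar z)(z-\bar z)$ is the limit of $\Phi(\bar z+s(z-\bar z))/s$ as $s\downarrow0$, so it lies in $\Gamma$. For every $\lambda>0$,

$$\Phi\big(z^k+\lambda\varepsilon_k(z-z^k)\big)/\varepsilon_k\to\bar e+\lambda\pi.$$

The arguments of $\Phi$ are feasible for large $k$, so $\bar e+\lambda\pi\in\Gamma$. By (9), $\pi_3\ge0$, as required.

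(b) By LICQ, there are local $C^2$ coordinates in which $\bar z=0$ and the feasible set is $\mathbb R^{l_1}\times\mathbb R_+^{l_2}$. The argument for (a) applies to $\Phi$ in these coordinates. It shows that $\bar z$ is stationary, and hence a KKT point.

Take $w\in\mathbb R^{l_1}\times\{0\}$ and put $\pi:=\frac12D^2\Phi(0)[w,w]$. The second-order assertion is that $\pi_3\ge0$. Both vectors $\pm D\Phi(0)w$ lie in $\Gamma$. By (8), $\varphi'(h)+\varphi'(-h)>0$ for $h\ne0$, so $\Gamma\cap(-\Gamma)=\{0\}$. Thus $D\Phi(0)w=0$, and $\pi=\lim_{s\to0}\Phi(sw)/s^2\in\Gamma$.

Near $\varepsilon_k\bar e$, the cone $\Gamma$ consists of the points $(h,\gamma)$ with $\gamma-h_1\ge\pm(h_2-\sigma h_1)$. Both inequalities are tight at $\varepsilon_k\bar e$. The curve $\Phi(z^k+sw)$ stays in $\Gamma$ for small $s$ of either sign, so its derivative at $s=0$ satisfies both as equations. Hence $D\Phi(z^k)w=\mu_k\bar e$ for some $\mu_k$, and $\mu_k\to0$.

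Fix $\lambda>0$, and let $s_k>0$ solve $s_k^2=\lambda(\varepsilon_k+|\mu_k|s_k)$. Then $s_k\to0$. Choosing the sign of $w$ to agree with that of $\mu_k$, Taylor's formula gives

$$\Phi(z^k\pm s_kw)=(\varepsilon_k+|\mu_k|s_k)\bar e+s_k^2(\pi+o(1))=\frac{s_k^2}{\lambda}\big(\bar e+\lambda\pi+o(1)\big).$$

Thus $\bar e+\lambda\pi\in\Gamma$ for every $\lambda>0$, and (9) gives $\pi_3\ge0$. ∎

Two leader variables are the fewest for which Theorem 3.1 can hold.

**Proposition 3.1.** If $n=1$, then (1) has an exact disjoint bilinear reduction over polyhedra, with one product term and no spurious local solution. Its size is proportional to the number of affine pieces of $\varphi$.

*Proof.* We may assume that $X$ is not a point. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is convex, $\varphi_2$ is concave, and the two are piecewise affine with no common breakpoint. This is done by assigning each upward jump of the slope to $\varphi_1$ and each downward jump to $\varphi_2$. Let $\alpha_jx+\gamma_j$ be the pieces of $\varphi_2$. The problem

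$$\min\ \theta+\alpha x+\gamma\quad\text{s.t.}\quad x\in X,\ \theta\ge\varphi_1(x),\quad(\alpha,\gamma)\in\operatorname{conv}\{(\alpha_j,\gamma_j)\}_j$$

is exact. At a local solution, $\theta=\varphi_1(x)$ and $(\alpha,\gamma)$ is a convex combination of the pieces active at $x$.

Suppose that two pieces are active. Then $x$ is interior and $\varphi_1$ is affine near $x$. An arbitrarily small change of the combination keeps the objective value and makes the slope in $x$ nonzero. This contradicts local optimality.

So only one piece is active. Then $\varphi_1(x')+\alpha x'+\gamma=\varphi(x')$ for $x'\in X$ near $x$, and $x$ is a local solution of (1). ∎

## 4. Reduction to a disjoint bilinear program with convex quadratic constraints

In this section, we show that Theorem 3.1 fails once convex quadratic constraints are allowed. The difficulty with (2) is that a small change of $x$ may require a large change of the multipliers. We avoid it by attaching one dual solution to each follower constraint and scaling that solution by the square root of the slack. A new dual solution can then enter continuously, starting from zero.

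### 4.1 The model

Let $K:=p+m$, let $d$ be as in Lemma 2.1, and put

$$E:=\begin{pmatrix}B\\-I\end{pmatrix},\qquad\beta(x):=\begin{pmatrix}b-Ax\\0\end{pmatrix},\qquad s(x,y):=\beta(x)-Ey.$$

For $\beta\in\mathbb R^K$, let $S(\beta)$ be the solution set of $\max\{d^Ty:Ey\le\beta\}$. By Lemma 2.1, $S(\beta(x))$ is the set of worst responses to $x$. The dual polyhedron

$$D:=\{v\in\mathbb R^K: v\ge0,\ E^Tv=d\}$$

is nonempty by (A1). Hence $S(\beta)\ne\emptyset$ whenever $Ey\le\beta$ is solvable.

We use the following sensitivity theorem [10, Theorem 10.5]. Let $L$ be $m$ times an upper bound on the absolute values of the entries of the inverses of all nonsingular submatrices of $E$. If $y\in S(\beta)$ and $S(\beta')\neq\emptyset$, then

$$\|y'-y\|_\infty\le L\|\beta'-\beta\|_\infty\quad\text{for some }y'\in S(\beta'). \tag{10}$$

Choose $M>L\|d_1\|$. Choose $0<\delta\le1\le R$ so that every nonzero coordinate of every vertex of $D$ lies in $[\delta,R]$.

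The variables of the model are $x$, $y$, a vector $a\in\mathbb R^K$ and vectors $q^1,\dots,q^K\in\mathbb R^K$. With $\mathbf 1$ the all-ones vector, the constraints are

$$x\in X,\quad a_i\ge0,\quad a_i^2\le s_i(x,y),\quad E^Tq^i=a_id,\quad0\le q^i\le Ra_i\mathbf 1\qquad(i=1,\dots,K). \tag{11}$$

We first study the problem of minimizing, subject to (11), the function

$$G:=c^Tx+d_1^Ty+M\sum_{i=1}^K\big(s_i(x,y)-a_i^2\big)+\frac{4M}{\delta}\sum_{i=1}^KH_i, \tag{12}$$

where

$$H_i:=\max\Big\{0,\ a^Tq^i-\frac\delta2a_i^2\Big\}.$$

For $a\ge0$, let $g(a):=\min\{a^Tv:v\in D\}\ge0$. The minimum is attained at a vertex, and hence at some $v\le R\mathbf 1$. Write $a^2$ for the vector with entries $a_i^2$. By complementary slackness, for any $y$,

$$g(a)=0\iff y\in S(Ey+a^2). \tag{13}$$

### 4.2 Local solutions of the model

The first lemma shows that the last sum in (12) vanishes at local solutions.

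**Lemma 4.1.** Let $(x,y,a,q)$ be a local minimizer of $G$ subject to (11) with $x$ fixed. Then $g(a)=0$ and $H_i=0$ for all $i$.

*Proof.* For fixed $(x,y,a)$ the problem is convex in $q$, so $q$ is a global minimizer. Therefore

$$H_i=\max\{0,\ a_ig(a)-\delta a_i^2/2\}\quad\text{for all }i.$$

It suffices to prove $g(a)=0$. Suppose that $g(a)>0$, and let

$$J:=\{j:0<a_j\le g(a)/\delta\}.$$

Any minimizer $v$ of $a^Tv$ over $D$ is a convex combination of optimal vertices plus a nonnegative vector orthogonal to $a$. If an optimal vertex has a nonzero $j$th coordinate, then $\delta a_j\le g(a)$. Consequently every minimizer satisfies

$$a_jv_j=0\quad\text{for }j\notin J. \tag{14}$$

In particular $J\ne\emptyset$. For $j\in J$ we have $H_j\ge\delta a_j^2/2>0$. Thus $a^Tq^j=a_jg(a)$, and $q^j/a_j$ is such a minimizer.

Multiply $a_j$ and $q^j$ by $\theta\in(0,1)$ for all $j\in J$. This preserves (11). By (14), each $H_j$ with $j\in J$ is multiplied by $\theta^2$. For $i\notin J$, neither $a_i$ nor $q^i\ge0$ changes, and no coordinate of $a$ increases, so $H_i$ does not increase. The change in $G$ is therefore at most

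$$(1-\theta^2)\sum_{j\in J}\Big(Ma_j^2-\frac{4M}\delta H_j\Big)\le-(1-\theta^2)M\sum_{j\in J}a_j^2<0.$$

Taking $\theta$ close to $1$ contradicts local minimality. ∎

The second lemma shows that such a point can follow any small feasible change of the right-hand side.

**Lemma 4.2.** Let $(x,y,a,q)$ satisfy (11), with $g(a)=0$ and all $H_i=0$, and put $\bar\beta:=Ey+a^2$. Let $x^k\to x$ in $X$ and $\beta^k\to\bar\beta$, where $\beta^k\le\beta(x^k)$ and $S(\beta^k)\ne\emptyset$. Then there are points $(x^k,y^k,a^k,q^{(k)})\to(x,y,a,q)$ satisfying (11) such that

$$y^k\in S(\beta^k),\qquad\|y^k-y\|_\infty\le L\|\beta^k-\bar\beta\|_\infty,$$

and the value of $G$ at the $k$th point is

$$c^Tx^k+d_1^Ty^k+M\|\beta(x^k)-\beta^k\|. \tag{15}$$

*Proof.* By (13), $y\in S(\bar\beta)$. Choose $y^k$ by (10), and let $a^k$ be the coordinatewise square root of $\beta^k-Ey^k$. Then $a^k\to a$ and $(a^k)^2\le s(x^k,y^k)$. By (13), there is a vertex $v^k$ of $D$ with $(a^k)^Tv^k=0$. We define the $i$th block $q^{i,k}$ of $q^{(k)}$ in two cases.

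Case 1: $a_i=0$. Then $q^i=0$. Put $q^{i,k}:=a_i^kv^k$. This tends to $0$ and makes $H_i$ vanish.

Case 2: $a_i>0$. The vector $\hat v:=q^i/a_i$ lies in $D$ and satisfies $\hat v\le R\mathbf 1$ and $a^T\hat v\le\delta a_i/2$. Let $\theta_k$ be the largest number in $[0,1]$ with

$$\theta_k\,(a^k)^T\hat v\le\delta a_i^k/2.$$

Since $a_i>0$, we have $\theta_k\to1$. Put $q^{i,k}:=a_i^k\big(\theta_k\hat v+(1-\theta_k)v^k\big)$. This tends to $q^i$ and makes $H_i$ vanish.

In both cases (11) holds. Finally, $s(x^k,y^k)-(a^k)^2=\beta(x^k)-\beta^k\ge0$, which gives (15). ∎

**Lemma 4.3.** The minimization of $G$ subject to (11) is an exact reduction of (1) with no spurious local solution. At each of its local solutions, $y$ is a worst response to $x$.

*Proof.* Let $(x,y,a,q)$ be a local minimizer with $x$ fixed. By Lemma 4.1, Lemma 4.2 applies. Let $r:=\beta(x)-\bar\beta\ge0$, so that $G=c^Tx+d_1^Ty+M\|r\|$ at this point.

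Suppose that $r\ne0$. Use Lemma 4.2 with $x^k=x$ and $\beta^k=\bar\beta+r/k$. These choices are admissible because $Ey\le\beta^k\le\beta(x)$. By (15), the change in $G$ is at most

$$\frac1k\big(L\|d_1\|\,\|r\|_\infty-M\|r\|\big)<0,$$

a contradiction. Hence $r=0$. By (13), $y\in S(\beta(x))$. So $y$ is a worst response and $G=\varphi(x)$.

For each $x\in X$, the set defined by (11) is compact. It is nonempty, since one may take $y\in Y(x)$, $a=0$ and $q=0$. Applying the preceding argument to a global minimizer proves exactness.

Now let $(x,y,a,q)$ be a local minimizer in all variables. It is also one with $x$ fixed, so $\bar\beta=\beta(x)$ and its value is $\varphi(x)$. For any sequence $x^k\to x$ in $X$, use Lemma 4.2 with $\beta^k=\beta(x^k)$. The resulting points converge to $(x,y,a,q)$, and by (15) their values are $\varphi(x^k)$. Hence $\varphi(x^k)\ge\varphi(x)$ for large $k$, and $x$ is a local solution of (1). ∎

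### 4.3 The bilinear form

It remains to make the objective bilinear. Let $\omega:=(a,q^1,\dots,q^K)$, and let $\Lambda$ be the positive diagonal matrix defined by

$$\omega^T\Lambda\omega=M\,a^Ta+\frac{4MK}\delta\,\omega^T\omega.$$

Let $P$ be the set of all $(x,y,\omega,\rho)$, with $\rho\in\mathbb R^K$, that satisfy (11) and

$$\rho_i\ge\omega^T\omega,\qquad\rho_i\ge\omega^T\omega+a^Tq^i-\frac\delta2a_i^2\qquad(i=1,\dots,K).$$

The last quadratic form is positive semidefinite, because $a^Tq^i\ge-\omega^T\omega/2$ and $\delta\le1$. Hence $P$ is convex. Let $Q:=\{(t,t_0):t^T\Lambda t\le t_0\}$, and consider

$$\begin{aligned}\min\quad&c^Tx+d_1^Ty+M\mathbf 1^Ts(x,y)+\frac{4M}\delta\mathbf 1^T\rho+t_0-2t^T\Lambda\omega\\ \text{s.t.}\quad&(x,y,\omega,\rho)\in P,\qquad(t,t_0)\in Q.\end{aligned} \tag{16}$$

**Theorem 4.1.** Under (A1) and (A2), the disjoint bilinear program (16) has the following properties.

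1) It is an exact reduction of (1) with bounded lifts.

2) A point $x$ is a local solution of (1) if and only if it is the $x$-part of a local solution of (16). At every local solution of (16), $y$ is a worst response to $x$.

3) It has $O((m+p)^2)$ auxiliary variables. Its constraints are $x\in X$, a further $O((m+p)^2)$ linear constraints, and $3(m+p)+1$ convex quadratic inequalities. For rational data it can be written down in polynomial time.

*Proof.* The objective of (16) equals

$$G+\frac{4M}\delta\sum_{i=1}^K\big(\rho_i-\omega^T\omega-H_i\big)+\big(t_0-t^T\Lambda t\big)+(t-\omega)^T\Lambda(t-\omega).$$

All terms after $G$ are nonnegative on $P\times Q$. For fixed $(x,y,\omega)$, problem (16) is convex in $(\rho,t,t_0)$. Its value is $G$, and its unique solution is

$$\rho_i=\omega^T\omega+H_i,\qquad t=\omega,\qquad t_0=\omega^T\Lambda\omega.$$

This solution depends continuously on $\omega$. Hence the local solutions of (16) correspond one to one, with equal values, to those of $G$ subject to (11). Statements 1) and 2) now follow from Lemma 4.3, the compactness of the set (11), and the observation after Definition 2.1.

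The counts in 3) are read off from the model. The constants $\bar u,L,M,R,\delta$ only need to satisfy the stated bounds. For rational data, Cramer's rule gives such bounds of polynomial encoding length, without enumerating vertices or submatrices. ∎

Theorem 4.1 cannot be strengthened in two respects. By Theorem 3.1, the sets $P$ and $Q$ cannot in general both be replaced by polyhedra, however large. By Theorem 3.2(a), no exact reduction with a continuously differentiable objective, a convex feasible set and bounded lifts can guarantee that its stationary points give local solutions of (1).

## 5. A principal-agent example

We illustrate both theorems on a small problem. A principal sets two targets $x\in[-1,1]\times[-1,2]$ and bears the cost $x_1+2y_2$. The agent chooses efforts $y\ge0$ to minimize $2y_1+y_2$ subject to

$$x_1\le y_1,\quad-x_1\le y_1,\quad x_2-y_1\le y_2,\quad y_1-x_2\le y_2,\quad y_1\le1,\quad y_2\le2.$$

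The agent's unique response is $y_1=|x_1|$ and $y_2=\big|x_2-|x_1|\big|$. Therefore

$$\varphi(x)=x_1+2\big|x_2-|x_1|\big|.$$

The only local solution is $(-1,1)$. The contract $x=0$ is not locally optimal, since $\varphi(-\varepsilon,\varepsilon)=-\varepsilon$.

For this example, the objective of (2) is

$$x_1+(v_2-v_1)x_1+(v_4-v_3)x_2+v_5+2v_6+u(2w_1+w_2).$$

The point $x=0$, $w=0$, $u=2$, $v=0$ is feasible and has value $0$. On $W$ we have $2w_1+w_2\ge\|x\|$. So the objective is at least $\|x\|/4$ whenever $u\ge3/2$ and $0\le v\le\frac14\mathbf 1$. This point is therefore a spurious local solution.

No other exact bilinear program over polyhedra removes it. At $x=0$, every $h\ne0$ with $\varphi'(h)\le0$ is a positive multiple of some $(-1,h_2)$ with $1/2\le h_2\le3/2$. For $e=(1,1)$,

$$\varphi'\big(e+(-1,h_2)\big)=2(1+h_2)\ge3>1=\varphi'(e).$$

Thus $e$ is a blocking direction, and Lemmas 2.2 and 3.2 apply.

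In (16), on the other hand, Lemma 4.2 shows that every lift of $x=0$ is a limit of lifts of $(-\varepsilon,\varepsilon)$. These have value $-\varepsilon$, with $y=(\varepsilon,0)$ and

$$a=\big(\sqrt{2\varepsilon},\,0,\,0,\,0,\,\sqrt{1-\varepsilon},\,\sqrt2,\,\sqrt\varepsilon,\,0\big).$$

The auxiliary variables move by order $\sqrt\varepsilon$ along the curved boundary, while the contract moves by order $\varepsilon$.

## 6. Conclusions and further study

The reducibility method of [15] cannot be improved to an exact bilinear reduction over polyhedra that is free of spurious local solutions. Already with two leader variables, every such reduction of $P_N$ has exponentially many of them, although $P_N$ has a single local solution. With convex quadratic constraints, a disjoint bilinear reduction of polynomial size has none.

Two questions remain open. The first is the least number of nonlinear constraints needed in Theorem 4.1, which in the worst case lies between $1$ and $3(m+p)+1$. The second is whether Theorem 4.1 can be achieved, like the reduction in [15], without penalty constants.
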